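# Approaching the right endpoint from above

Claude

*Autonomous unpublished manuscript*

### exact almost sure bounds and the cost of a general estimator

**Abstract.** In the Weibull domain of attraction, the general endpoint estimator of Fraga Alves, Neves and Rosário almost surely ends up above the endpoint, provided its intermediate sequence grows faster than $\log\log n$. We determine how close to the endpoint an estimator with this property can come. The unit of error is the almost sure upper envelope of the error of the sample maximum. Over the whole domain with index $\gamma<0$, the least possible upper limit of the excess is an explicit constant $\kappa(\gamma)$. It equals $1$ for $\gamma\le\gamma_0\approx-0.638$, lies in $(0,1)$ for $\gamma_0<\gamma<-1/2$, and vanishes for $-1/2\le\gamma<0$. If errors of both signs are allowed, the constant is $\kappa(\gamma)/2$. Each bound is attained by one estimator for all $\gamma<0$, with no second order condition. Over the Gumbel domain with finite endpoint, no consistent estimator stays above the endpoint for every distribution, and the sample maximum has the best possible constant. No estimator is optimal for all $\gamma\le0$ at once.

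**Key words and phrases:** Extreme value theory, Endpoint estimation, Law of the iterated logarithm, Lower bounds, Adaptation, Regular variation

## 1 Introduction

Let $X_1,X_2,\dots$ be independent random variables with distribution function (d.f.) $F$, and let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of the first $n$. By the extreme value theorem, a non-degenerate limit of the linearly normalized maximum is of the type $G_\gamma(x)=\exp\{-(1+\gamma x)^{-1/\gamma}\}$. One then writes $F\in\mathcal D(G_\gamma)$. In terms of $U(t):=F^{\leftarrow}(1-1/t)$, this means that for some positive function $a$,

$$\lim_{t\to\infty}\frac{U(tx)-U(t)}{a(t)}=\frac{x^\gamma-1}{\gamma},\qquad x>0. \tag{1}$$

The right endpoint $x^F:=U(\infty)$ is finite in the Weibull case $\gamma<0$ and may be finite in the Gumbel case $\gamma=0$. For $\gamma\le0$, let $\mathcal F_\gamma$ be the set of all $F\in\mathcal D(G_\gamma)$ with $x^F<\infty$.

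Fraga Alves and Neves (2014) introduced the estimator

$$\hat x^F:=X_{n,n}+X_{n-k,n}-\frac1{\log2}\sum_{i=0}^{k-1}\log\Bigl(1+\frac1{k+i}\Bigr)X_{n-k-i,n}, \tag{2}$$

where $k=k_n$ is intermediate, that is, $k\to\infty$ and $k/n\to0$. Fraga Alves, Neves and Rosário (2017) proposed it as a *general* estimator for all $\gamma\le0$ and proved its strong consistency under (1) alone. For $\gamma<0$, under a second order condition, they found that $(\hat x^F-x^F)/a(n/k)$ concentrates at

$$h(\gamma):=\frac1\gamma\Bigl(\frac{2^{-\gamma}-1}{\gamma\log2}+1\Bigr)>0 .$$

They treat this term as a bias to be removed, but its sign is useful. We show that, if $k/\log\log n\to\infty$, the interval $[X_{n,n},\hat x^F]$ almost surely contains $x^F$ for all large $n$, for every $F$ in the Weibull domain. This raises two questions. How much can the upper end be lowered without losing that property? Can the property be kept on the whole range $\gamma\le0$? We answer the first with an exact constant and the second in the negative.

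Estimators that converge faster than the maximum when $\gamma>-1/2$ go back to Hall (1982); see also Csörgő and Mason (1989), Section 4.5 of de Haan and Ferreira (2006), and Wang et al. (2019). Their limit laws rest on second order conditions. Under a first order condition, de Haan (1981) gave confidence intervals of fixed level. We know of no earlier almost sure optimality result for the endpoint over a domain of attraction.

The closest lower bounds come from two other areas. Hayashi (2006) expressed large deviation bounds for non-regular location families with a known density through limits of Rényi divergences. Our function $\phi_\alpha$ below is such a limit. We claim no novelty for it, nor for the threshold $\gamma_0$, which to our recollection also occurs in that work. Farrell (1964) and Duchi and Haque (2024) proved that time-uniform inference costs an iterated logarithm in regular models, and we borrow from the latter the idea of adding up testing errors over a sequence of scales. In our problem both the index and the shape of $F$ are unknown, the convergence in (1) may be arbitrarily slow, and we seek the exact constant.

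Section 2 defines the constant and the estimators. Section 3 states the results and Section 4 collects some conclusions. All proofs are in Appendix A.

## 2 Semi-parametric approach to almost sure endpoint estimation

An *estimator* is any sequence $T_n=T_n(X_1,\dots,X_n)$ of universally measurable real functions. We say that it *covers* $F$ if, almost surely (a.s.) under $F$, $T_n\ge x^F$ for all large $n$.

Put $d(t):=x^F-U(t)$. For $F\in\mathcal F_\gamma$ with $\gamma\le0$, the function $d$ is regularly varying with index $\gamma$. For $\gamma<0$ we write $\beta:=-\gamma$ and $\alpha:=1/\beta$. In that case regular variation of $d$ characterizes $\mathcal F_\gamma$, we have $a(t)\sim\beta d(t)$, and $1-F(x^F-y)$ varies regularly at $0$ with index $\alpha$ (de Haan and Ferreira, 2006, Section 1.2).

For $n\ge16$ let

$$\ell_n:=\log\log n,\qquad d_n:=d(n/\ell_n).$$

The minimum $\xi_{1,n}$ of $n$ independent uniform variables satisfies $\limsup n\xi_{1,n}/\ell_n=1$ a.s. (Barndorff-Nielsen, 1961; Kiefer, 1972). Hence, for every $F\in\mathcal F_\gamma$ with $\gamma\le0$,

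$$\limsup_{n\to\infty}\frac{x^F-X_{n,n}}{d_n}=1\quad\text{a.s.} \tag{3}$$

We therefore measure errors in units of $d_n$.

### 2.1 The constant

For $0<\alpha<2$ and $0\le s\le1$, let

$$\phi_\alpha(s):=s\,\frac{\Gamma(2-\alpha)\,\Gamma\bigl(1+(1-s)(\alpha-1)\bigr)}{\Gamma\bigl(1-s(\alpha-1)\bigr)}, \tag{4}$$

and define

$$\kappa(\gamma):=\begin{cases}\Bigl(\max\limits_{0\le s\le1}\phi_{-1/\gamma}(s)\Bigr)^{\gamma},&\gamma<-1/2,\\[2mm] 0,&-1/2\le\gamma<0.\end{cases}$$

Let $u_0\approx0.567$ be the root in $(0,1)$ of $\sum_{i\ge1}u^2/\{i(i-u)\}=1$, and put $\gamma_0:=-1/(1+u_0)\approx-0.638$. Lemma 8 shows that $\kappa$ is continuous, equals $1$ for $\gamma\le\gamma_0$, and lies in $(0,1)$ for $\gamma_0<\gamma<-1/2$.

### 2.2 A two-sided estimator

Let $\nu_n:=\ell_n^{-1}\sum_{i\le n}\delta_{X_i}$ and $H(x):=x\log x-x+1$. At this scale, the limit set of the tail empirical process is a relative entropy ball of radius one (Deheuvels and Mason, 1990). This suggests retaining every power tail that lies within such a distance of the data.

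For $\vartheta=(\theta,\sigma,b)\in\mathbb R\times(0,\infty)^2$ put $q_\vartheta(t):=\theta-\sigma t^{b}$. For $m\ge1$ and a finite measure $\nu$, define

$$C_{m,i}:=\bigl(q_\vartheta(i2^{-m}),\,q_\vartheta((i-1)2^{-m})\bigr],\qquad K_m(\nu,\vartheta):=2^{-m}\sum_{i=1}^{4^m}H\bigl(2^m\nu(C_{m,i})\bigr).$$

We say that $\vartheta$ *fits $\nu$ at level $m$* if $\nu(\theta,\infty)=0$ and $K_m(\nu,\vartheta)\le1+1/m$. By Jensen's inequality and $H(x)\ge(\sqrt x-1)^2$, a fit at level $m$ implies

$$\Bigl|\sqrt{\nu(q_\vartheta(t),\infty)}-\sqrt t\,\Bigr|\le\sqrt2,\qquad t=0,1,\dots,2^m. \tag{5}$$

Let $A_{n,m}$ be the set of triples that fit $\nu_n$ at level $m$. Since $H$ is convex and non-negative, $K_m$ increases with $m$, so these sets decrease. By (5) they are empty for large $m$. Let $\hat m$ be the last level with a non-empty set.

Write $L_m$ and $R_m$ for the infimum and supremum of $\theta$ over $A_{n,m}$. Write $\hat\sigma_n$ and $\hat\beta_n$ for the infima of $\sigma$ and $b$ over $A_{n,\hat m}$. Our first estimator is

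$$\tilde x_n:=\max_{1\le m\le\hat m}\min(R_m-r_n,\;L_m+r_n),\qquad r_n:=\tfrac12\kappa(-\hat\beta_n)\,\hat\sigma_n. \tag{6}$$

If $\hat\beta_n=0$ we take $r_n=0$. If $A_{n,1}$ is empty we take $\tilde x_n=X_{n,n}$ and $r_n=\hat\sigma_n=0$. These quantities are universally measurable, since they arise from projections of Borel sets. Reconciling all levels, because the last reliable one is unknown, is in the spirit of Lepski (1990).

### 2.3 An estimator from above

For $m\ge1$ put $S_{n,m}:=\tilde x_n+r_n+\hat\sigma_n/m$. Since $L_1\ge X_{n,n}$, we always have

$$S_{n,m}\ge X_{n,n}+\hat\sigma_n/m. \tag{7}$$

For each fixed $m$, this estimator will be seen to cover the Weibull domain. To remove the margin $\hat\sigma_n/m$, we let $m$ grow at a pace set by subsampling (cf. Politis and Romano, 1994), with (2) standing in for the unknown endpoint. Let

$$B_j:=\{2^j,\dots,2^{j+1}-1\},\quad W_{j,m}:=\min_{n\in B_j}S_{n,m},\quad N_j:=j^22^{j+1},\quad p_j:=\frac1{j\log^2j}.$$

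Cut $X_1,\dots,X_{N_j}$ into $j^2$ consecutive segments of length $2^{j+1}$. They give $j^2$ independent copies of $W_{j,m}$. Let $V_j$ be the estimator (2) computed from all $N_j$ observations with $k=\lfloor\log N_j\rfloor$. Call the pair $(j,m)$ *flagged* if at least $j^2p_j/2$ of the copies are below $V_j$.

For $J\ge16$ let $I_J:=\{j\ge J/2:\ N_j\le2^J\}$. Let $M_J$ be the largest positive integer $m\le\log\log J$ such that no pair $(j,m)$ with $j\in I_J$ is flagged, and put $M_J:=1$ if there is none. Our second estimator is

$$\tilde x_n^+:=S_{n,M_J},\qquad n\in B_J. \tag{8}$$

It depends only on $X_1,\dots,X_n$. Both (6) and (8) are location and scale equivariant, and neither requires knowledge of $\gamma$ or $F$.

## 3 Endpoint estimation and lower bounds

We begin with the almost sure behaviour of the general estimator.

**Proposition 1.** *Let $\gamma<0$ and $\eta>0$. There is $c=c(\gamma,\eta)$ such that, for every $F\in\mathcal F_\gamma$ and every intermediate sequence $k_n\ge c\,\ell_n$,*

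$$\limsup_{n\to\infty}\Bigl|\frac{\hat x^F-x^F}{a(n/k)}-h(\gamma)\Bigr|\le\eta\quad\text{a.s.}$$

*In particular, if $k_n$ is intermediate and $k_n/\ell_n\to\infty$, then $\hat x^F$ covers every $F$ in the Weibull domain.*

The main result says how far this can be improved. It assumes only the first order condition (1).

**Theorem 2.** *For every $\gamma<0$ and every $F\in\mathcal F_\gamma$, the estimator $\tilde x_n^+$ covers $F$, and*

$$\limsup_{n\to\infty}\frac{\tilde x_n^+-x^F}{d_n}\le\kappa(\gamma),\qquad \limsup_{n\to\infty}\frac{|\tilde x_n-x^F|}{d_n}\le\frac{\kappa(\gamma)}2\qquad\text{a.s.}$$

Thus for $-1/2\le\gamma<0$ we eventually have $0\le\tilde x_n^+-x^F=o(d_n)$. The almost sure order (3) of the maximum is beaten throughout the domain, by an estimator that is eventually never too low.

For the converse, call $F\in\mathcal F_\gamma$ *smooth* if $x^F-X_1$ has a positive, continuously differentiable density $g$ on $(0,\infty)$ with

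$$\lim_{y\downarrow0}\frac{y\,g'(y)}{g(y)}=\alpha-1,\qquad\int_1^\infty\frac{g'(y)^2}{g(y)}\,dy<\infty .$$

Examples are the max-stable d.f. $\exp\{-(-x)^\alpha\}$ and Models 1 and 2 of Fraga Alves et al. (2017).

**Theorem 3.** *Let $T_n$ be any estimator.*

1. *Let $\gamma<-1/2$ and let $F_0\in\mathcal F_\gamma$ be smooth. For Lebesgue-almost every $\theta$, the following holds a.s. under $F=F_0(\cdot-\theta)$: no interval of length less than $\kappa(\gamma)$ contains $(T_n-x^F)/d_n$ for all large $n$. If $T_n$ is location equivariant, this holds for every $\theta$.*
2. *Let $\gamma<0$ and $0<\delta_n\to0$. There is $F\in\mathcal F_\gamma$ under which $\limsup|T_n-x^F|/(\delta_nd_n)=\infty$ a.s.*

Part 1 shows that the constants in Theorem 2 cannot be lowered, even if $F$ is known up to location. Part 2 shows that $o(d_n)$ cannot be replaced by any specific rate $\delta_nd_n$.

In the Gumbel domain the picture is different.

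**Theorem 4.** *Let $T_n$ be any estimator.*

1. *If $T_n\to x^F$ in probability for every $F\in\mathcal F_0$, then there is $F\in\mathcal F_0$ under which $\liminf(T_n-x^F)/d_n\le-1$ a.s.*
2. *Suppose there are $c\in(0,1)$ and negative indices $\gamma_i\uparrow0$ such that, for every $F\in\bigcup_i\mathcal F_{\gamma_i}$, a.s. $T_n\ge x^F-c\,d_n$ for all large $n$. Then there is $F\in\mathcal F_0$ under which $\limsup(T_n-x^F)/d_n=\infty$ a.s.*

Let $C(\gamma)$ be the infimum of all $c$ for which some estimator satisfies $\limsup|T_n-x^F|/d_n\le c$ a.s. for every $F\in\mathcal F_\gamma$. Let $C^+(\gamma)$ be the same infimum over estimators that cover every $F\in\mathcal F_\gamma$. Theorems 2–4 and (3) give the following at once.

**Corollary 5.** *The optimal constants are:*

| | $\gamma\le\gamma_0$ | $\gamma_0<\gamma<-1/2$ | $-1/2\le\gamma<0$ | $\gamma=0$ |
|---|---|---|---|---|
| $C^+(\gamma)$ | $1$ | $\kappa(\gamma)\in(0,1)$ | $0$ | $\infty$ |
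| $C(\gamma)$ | $1/2$ | $\kappa(\gamma)/2$ | $0$ | $1$ |

*Each row is attained for all $\gamma<0$ by a single estimator, and $C(0)$ is attained by $X_{n,n}$. No estimator attains $C(\gamma)$ for all $\gamma\le0$.*

**Remark 6.** With $k=\lceil c\,\ell_n\rceil$ and $c$ large, depending on $\gamma<0$, the general estimator covers $\mathcal F_\gamma$ with an excess of exact order $d_n$. This order is optimal if and only if $\gamma<-1/2$. With $k/\ell_n\to\infty$ it covers the whole Weibull domain. Theorem 4(2) then gives $F\in\mathcal F_0$ under which its error divided by $d_n$ is unbounded, in contrast with (3).

**Remark 7.** The conflict in Corollary 5 arises only as $\gamma\uparrow0$. Fix $\varepsilon>0$, and let $\hat\gamma_n$ be the Pickands estimator with an intermediate $k$ such that $k/\ell_n\to\infty$. It is strongly consistent under (1) (Dekkers and de Haan, 1989). Use $\tilde x_n$ when $\hat\gamma_n<-\varepsilon$, and $X_{n,n}$ otherwise. This rule attains $C(\gamma)$ for $\gamma<-\varepsilon$ and for $\gamma=0$, and has constant at most $1$ in between.

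## 4 Concluding remarks

- In the Weibull domain, the positive bias of the general estimator makes it an eventual upper bound when $k/\ell_n\to\infty$. The smallest worst-case constant for such a bound is $\kappa(\gamma)$.
- For $\gamma<0$, not knowing the index or the speed of convergence in (1) costs nothing in this constant.
- Including the Gumbel domain does have a cost. Improving on (3) by a fixed factor at indices arbitrarily close to zero forces a loss by an unbounded factor somewhere in $\mathcal F_0$.
- The results concern almost sure envelopes. They do not claim a better rate in probability than that of the maximum, and the time from which coverage holds is not uniform in $F$. The estimators (6) and (8) serve to prove attainability. We make no claim about their finite sample performance.

## Appendix A: Proofs

Whenever convenient we write $X_i=U(1/\xi_i)$, with independent uniform variables $\xi_i$ and order statistics $\xi_{i,n}$. We use Karamata's theorem and Potter's bounds as given in Bingham et al. (1987).

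### A.1 The general estimator and the constant

**Proof of Proposition 1.** Fix $\varepsilon\in(0,1)$ and let $k\le2^j/3$. The count $\#\{i\le n:\xi_i\le sk2^{-j}\}$ and its mean are monotone in $n\in B_j$ and in $s\in[0,3]$. Apply Bernstein's inequality on a grid of pairs $(n,s)$ whose size depends only on $\varepsilon$. Outside an event of probability at most $c_1e^{-c_2k}$, all these counts are then within $\varepsilon k/2$ of their means. Here $c_1,c_2>0$ depend only on $\varepsilon$. Outside that event,

$$|n\xi_{i,n}-i|\le\varepsilon k\qquad(n\in B_j,\ 1\le i\le2k). \tag{9}$$

If $c>1/c_2$, the exceptional probabilities are summable over $j$ and $k\ge c\log(j\log2)$. Hence a.s. (9) holds with $k=k_n$ for all large $n$.

By monotonicity and regular variation, $d(t/s)/d(t)\to s^\beta$ uniformly in $s\in(0,3]$. Let $w$ be the modulus of continuity of $s^\beta$ on $[0,3]$. Substituting $x^F-X_{n-i,n}=d(1/\xi_{i+1,n})$ in (2), we find that $(\hat x^F-x^F)/d(n/k)$ is within $3w(\varepsilon)+o(1)$ of

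$$-1+\frac1{\log2}\int_1^2s^{\beta-1}\,ds=\beta h(\gamma).$$

Since $a\sim\beta d$, it remains to choose $\varepsilon$ with $3w(\varepsilon)\le\beta\eta$. ∎

For $p,q\ge0$ and $0<s<1$ put $D_s(p,q):=sp+(1-s)q-p^sq^{1-s}\ge0$. Note that

$$D_s(p,q)\le D_s(p,q)+D_{1-s}(p,q)\le(\sqrt p-\sqrt q)^2. \tag{10}$$

Let $\lambda_\theta(x):=\alpha(\theta-x)^{\alpha-1}I_{\{x<\theta\}}$.

**Lemma 8.** *For $u>v$ and $0<s<1$, the integral $\int D_s(\lambda_u,\lambda_v)\,dx$ equals $(u-v)^\alpha\phi_\alpha(s)$ if $\alpha<2$, and is infinite if $\alpha\ge2$. The function $\kappa$ has the properties stated in Section 2.1.*

**Proof.** By translation and scaling we may take $u=0$ and $v=-1$. As $y=-x\to\infty$, the integrand is $\{\tfrac12s(1-s)\alpha(\alpha-1)^2+o(1)\}y^{\alpha-3}$. This settles the case $\alpha\ge2$.

For $\alpha<1$, put $z=(1-s)(\alpha-1)$ and substitute $t=1/y$. The integral becomes

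$$\lim_{R\to\infty}\Bigl\{R^\alpha-\alpha\int_{1/R}^1t^{-\alpha-1}(1-t)^z\,dt\Bigr\}=1-\alpha\int_0^1\frac{(1-t)^z-1}{t^{\alpha+1}}\,dt=\frac{\Gamma(1-\alpha)\Gamma(1+z)}{\Gamma(s(1-\alpha))},$$

which is (4). Both the original integral and (4) are analytic in the strip $0<\operatorname{Re}\alpha<2$, so they agree there.

The integral representation shows that $\phi_\alpha$ is concave. By (4) it is smooth on $[0,1]$, with $\phi_\alpha(0)=0$ and $\phi_\alpha(1)=1$. With $\psi$ the digamma function,

$$\phi_\alpha'(1)=1-(\alpha-1)\{\psi(1)-\psi(2-\alpha)\}=1-\sum_{i\ge1}\frac{(\alpha-1)^2}{i(i+1-\alpha)}.$$

For $\alpha\le1$ the series is less than $\sum1/\{i(i+1)\}=1$. On $1\le\alpha<2$ it increases from $0$ to $\infty$. Hence $\max\phi_\alpha=1$ for $\alpha\le1+u_0$, and $\max\phi_\alpha>1$ otherwise. Finally, $\max\phi_\alpha$ is continuous in $\alpha$, and $\phi_\alpha(1/2)\to\infty$ as $\alpha\uparrow2$. ∎

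### A.2 Attainment

We need a deterministic lemma and two probability estimates.

**Lemma 9.** *Given $\beta>0$ and $\eta>0$, the following holds for all large $m$. If $(\theta,\sigma,\beta)$, $(\theta',\sigma',b')$ and $(\theta'',\sigma'',b'')$ fit the same finite measure $\nu$ at level $m$, then*

$$|b'-\beta|\le\eta,\qquad|\sigma'/\sigma-1|\le\eta,\qquad|\theta'-\theta''|\le(\kappa(-\beta)+\eta)\,\sigma .$$

**Proof.** By equivariance take $\theta=0$ and $\sigma=1$. Consider any sequence of such configurations with $m\to\infty$. It suffices to show that $b'\to\beta$, $\sigma'\to1$ and $\limsup|\theta'-\theta''|\le\kappa(-\beta)$.

Apply (5) to the first two triples. Since $2\sqrt2<3$, for integers $i\ge3$ with $(i+3)^2\le2^m$ we obtain

$$(i-3)^{2\beta}<\sigma'i^{2b'}-\theta'<(i+3)^{2\beta}. \tag{11}$$

Taking differences of (11) at $m$, $2m$ and $4m$ gives

$$\sigma'i^{2b'}(4^{b'}-1)=i^{2\beta}(4^\beta-1)\bigl(1+O(1/m)\bigr),\qquad i=m,\ 2m.$$

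The ratio of these two relations yields $b'=\beta+O(1/m)$. Then $m^{b'-\beta}\to1$, so $\sigma'\to1$. By (11) with $i=3$, $\theta'$ is bounded. The same conclusions hold for the third triple.

By (5), the measures $\nu$ are bounded on compact sets. Along a subsequence, therefore, $\theta'\to u$, $\theta''\to v$ and $\nu\to\mu$ vaguely.

Let $\varphi$ be continuous with compact support. On each cell of the second triple, apply the inequality $xy\le H(x)+e^y-1$, with $x=2^m\nu(C_{m,i})$ and $y$ the value of $\varphi$ at a point of the cell. The cells that meet the support of $\varphi$ have diameters tending to zero uniformly, and eventually they carry all the $\nu$-mass of that support. Summing and passing to the limit gives

$$\int\varphi\,d\mu-\int(e^\varphi-1)\lambda_u\,dx\le1 .$$

By approximation this extends to bounded Borel $\varphi$ with bounded support. Large multiples of indicators of null sets show that $\mu\ll\lambda_u\,dx$, say $\mu=f\,dx$. Truncations of $\log(f/\lambda_u)$ and monotone convergence then give $\int\lambda_uH(f/\lambda_u)\,dx\le1$. The same holds with $v$ in place of $u$.

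For $p,q>0$, the minimum over $f\ge0$ of $spH(f/p)+(1-s)qH(f/q)$ is $D_s(p,q)$, attained at $f=p^sq^{1-s}$. Where $\lambda_u$ or $\lambda_v$ vanishes, $f=0$ almost everywhere and the same lower bound holds. Hence $\int D_s(\lambda_u,\lambda_v)\,dx\le1$ for all $s\in(0,1)$. Lemma 8 gives $|u-v|\le\kappa(-\beta)$. ∎

**Lemma 10.** *Let $F\in\mathcal F_\gamma$ with $\gamma<0$, and fix $m$. Outside an event of probability $O(j^{-1-1/(4m)})$, for every $n\in B_j$ the set $A_{n,m}$ contains a triple $(x^F,\sigma,\beta)$ with $|\sigma/d_n-1|\le1/m$.*

**Proof.** For $y\in\mathbb R^{4^m}$ let $\Lambda(y):=2^{-m}\sum_i(e^{y_i}-1)$. For $x\in[0,\infty)^{4^m}$,

$$2^{-m}\sum_iH(2^mx_i)=\sup_y\{\langle y,x\rangle-\Lambda(y)\}.$$

The closed set on which this is at least $1+1/m$ is covered by the open half-spaces $\{\langle y,x\rangle-\Lambda(y)>1+1/(2m)\}$. The half-space with $y=(1,\dots,1)$ leaves a compact remainder, so a finite set $Y$ of vectors suffices.

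Cut $B_j$ into $Q$ pieces of equal length, where $Q$ is a fixed power of two. On the piece starting at $n_0$ take $\sigma=d_{n_0}$. By regular variation, the cells of $(x^F,\sigma,\beta)$ have probabilities $w_i\sim2^{-m}\ell_{n_0}/n_0$. We can thus fix $Q$ so that, for large $j$ and all $n$ in the piece, $|\sigma/d_n-1|\le1/m$ and

$$n\sum_iw_i(e^{y_i}-1)\le\ell_n\Bigl(\Lambda(y)+\frac1{4m}\Bigr),\qquad y\in Y.$$

Let $Z_n$ be the vector of cell counts of $X_1,\dots,X_n$. For each $y$, the sequence

$$e^{\langle y,Z_n\rangle}\Bigl(1+\sum_iw_i(e^{y_i}-1)\Bigr)^{-n}$$

is a non-negative martingale with mean one. If the triple fails to fit $\nu_n$ for some $n$ in the piece, then for some $y\in Y$ this martingale reaches

$$\exp\{\ell_n(1+1/(4m))\}\ge(j\log2)^{1+1/(4m)}.$$

Apply the maximal inequality to the $Q|Y|$ martingales. ∎

**Lemma 11.** *Let $F\in\mathcal F_\gamma$ with $\gamma<0$, and let $\eta>0$. There is $\varepsilon>0$ such that, for large $j$, with probability at least $1-j^{-1-\varepsilon}$, every $n\in B_j$ satisfies*

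$$\Bigl|\frac{\hat\sigma_n}{d_n}-1\Bigr|\le\eta,\qquad\Bigl|\frac{r_n}{d_n}-\frac{\kappa(\gamma)}2\Bigr|\le\eta,\qquad|\tilde x_n-x^F|\le r_n+\eta d_n .$$

**Proof.** Fix a large $m$ and work outside the exceptional event of Lemma 10. Then $m\le\hat m$, $A_{n,\hat m}\subset A_{n,m}$ and $L_m\le x^F\le R_m$. If $m$ is large enough, Lemma 9 and the continuity of $\kappa$ give the first two inequalities, together with

$$R_m-L_m\le2r_n+\eta d_n.$$

The term of (6) with index $m$ is therefore at least $R_m-r_n-\eta d_n\ge x^F-r_n-\eta d_n$. A term with index $m'\le m$ is at most $L_{m'}+r_n\le x^F+r_n$. A term with index $m'>m$ is at most $R_m-r_n\le x^F+r_n+\eta d_n$. ∎

**Proof of Theorem 2.** By Lemma 11 and the Borel–Cantelli lemma, a.s. $\hat\sigma_n/d_n\to1$, $r_n/d_n\to\kappa(\gamma)/2$, and the bound for $\tilde x_n$ holds. We treat $\tilde x_n^+$ in four steps.

*Step 1: the margin vanishes.* Fix $m$. For $n\in B_j$ we have $d_n\ge d(2^{j+1})$. Lemma 11 with $\eta=1/(4m)$ therefore gives, for some $\varepsilon>0$ and all large $j$,

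$$P\bigl(W_{j,m}<x^F+d(2^{j+1})/(2m)\bigr)\le j^{-1-\varepsilon}.$$

Since $N_j/\log N_j$ is of order $j2^j$, Proposition 1 shows that a.s., for large $j$,

$$0\le V_j-x^F=o\bigl(d(2^{j+1})\bigr). \tag{12}$$

So for large $j$, a flag at $(j,m)$ requires a binomial variable with mean at most $j^{1-\varepsilon}$ to reach $j/(2\log^2j)$. By Chernoff's bound these probabilities are summable. Hence each $m$ is flagged only finitely often. It follows that a.s. the default value in the definition of $M_J$ is used only finitely often and $M_J\to\infty$. This proves the upper limit for $\tilde x_n^+$.

*Step 2: bad pairs are detected.* Call $(j,m)$ *bad* if $P(W_{j,m}<x^F)>p_j$. This is a deterministic property, depending on $F$. For a bad pair, the probability that fewer than $j^2p_j/2$ copies lie below $x^F$ is at most $\exp(-j^2p_j/8)$. This is summable over $j$ and $m\le j$. By (12), a.s. for large $j$, every bad pair $(j,m)$ with $m\le j$ is flagged. Consequently, for large $J$, no pair $(j,M_J)$ with $j\in I_J$ is bad.

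Let $\mathcal N$ be the deterministic set of those $J$ for which there is $m\le\log\log J$ such that $(J,m)$ is bad but no $(j,m)$ with $j\in I_J$ is bad. We have shown that a.s., for large $J$, either $(J,M_J)$ is not bad or $J\in\mathcal N$.

*Step 3: pairs that are not bad.* We have $\sum_Jp_J\log\log J<\infty$. So a.s. only finitely many pairs $(J,m)$ that are not bad, with $m\le\log\log J$, satisfy $W_{J,m}<x^F$. This gives $\tilde x_n^+\ge x^F$ on all late blocks of the first kind.

*Step 4: blocks in $\mathcal N$.* Suppose that $J<J'$ lie in $[2^i,2^{i+1})$ and belong to $\mathcal N$ through the same $m$. Then $J\notin I_{J'}$, although $J\ge J'/2$. So $N_J>2^{J'}$, which forces $J'-J<2i+3$. As $m\le\log(i+1)$, we conclude that

$$\#\bigl(\mathcal N\cap[2^i,2^{i+1})\bigr)=O(i\log i). \tag{13}$$

Put $y_J:=d_{2^{J+1}}/(2\log\log J)$. By (7), a.s. for large $J$ we have $\tilde x_n^+\ge X_{2^J,2^J}+y_J$ for all $n\in B_J$. Potter's bounds give, for some $c>0$ and large $J$,

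$$2^J\{1-F(x^F-y_J)\}\ge\frac{c\,\log J}{(\log\log J)^{\alpha+1}}\ge\sqrt{\log J}.$$

Thus $P(X_{2^J,2^J}+y_J\le x^F)\le\exp(-\sqrt{\log J})$. By (13), this is summable over $J\in\mathcal N$. Hence $\tilde x_n^+\ge x^F$ on all late blocks of the second kind too. ∎

### A.3 Lower bounds

From now on $n_j:=j!$ and $t_j:=n_j/\ell_{n_j}$. Then

$$\ell_{n_j}\sim\log j,\qquad n_{j-1}/t_j\to0,\qquad t_j/t_{j-1}\to\infty .$$

We write $P\wedge Q$ for the minimum of two measures and $\|P\wedge Q\|$ for its total mass.

**Lemma 12.** *Let $(P_\omega)_{\omega\in\Omega}$ be a measurable family of laws with endpoints $\theta(\omega)$. Let $\tau_j$ be bijections of $\Omega$ that preserve a $\sigma$-finite measure $\pi$. Let $\Omega_0$ be a set such that $\Omega_1:=\Omega_0\cup\bigcup_j\tau_j\Omega_0$ has finite measure. Suppose that $|\theta(\tau_j\omega)-\theta(\omega)|=e_j>0$, that $e_j/e_{j-1}\to0$, and that, uniformly in $\omega$,*

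$$\|P_\omega^{n_{j-1}}\wedge P_{\tau_j\omega}^{n_{j-1}}\|\to1,\qquad\|P_\omega^{n_j}\wedge P_{\tau_j\omega}^{n_j}\|\ge1/j\ \text{ for large }j. \tag{14}$$

*Then for any estimator and $\pi$-almost every $\omega\in\Omega_0$, a.s. under $P_\omega$, no interval of length less than $1$ contains $Z_j(\omega):=(T_{n_j}-\theta(\omega))/e_j$ for all large $j$.*

**Proof.** Otherwise there are rationals $u<v<u+1$ and an integer $N$ such that the events $E(\omega):=\{Z_j(\omega)\in[u,v]\text{ for all }j\ge N\}$ satisfy

$$c:=\int_{\Omega_0}P_\omega^\infty(E(\omega))\,d\pi>0 .$$

Choose $\eta>0$ with $v-u+2\eta<1$. Increase $N$ so that $e_j\le\eta e_i$ whenever $j>i\ge N$. Put

$$E_j(\omega):=\{Z_i(\omega)\in[u-\eta,v+\eta]\text{ for }N\le i\le j\},\qquad\Delta_j(\omega):=P_\omega^\infty\bigl(E_{j-1}(\omega)\setminus E_j(\omega)\bigr).$$

Then $\sum_{j>N}\Delta_j(\omega)\le1$.

Let $\omega'=\tau_j\omega$. The event $A:=E_{j-1}(\omega)\cap E_{j-1}(\omega')$ contains $E(\omega)$ and depends on the first $n_{j-1}$ observations only. The events $E_j(\omega)$ and $E_j(\omega')$ are disjoint, because $|Z_j(\omega)-Z_j(\omega')|=1$. A minimum of products is at least the product of the minima, and $\|P^n\wedge Q^n\|$ decreases in $n$. Hence

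$$\Delta_j(\omega)+\Delta_j(\omega')\ge(P_\omega^{n_j}\wedge P_{\omega'}^{n_j})(A)\ge\frac{(P_\omega^{n_{j-1}}\wedge P_{\omega'}^{n_{j-1}})(A)}j\ge\frac{P_\omega^\infty(E(\omega))-o(1)}j .$$

Integrating over $\Omega_0$ and summing over large $j$ gives $2\pi(\Omega_1)\ge\sum_j(c-o(1))/j=\infty$, a contradiction. ∎

**Proof of Theorem 3.** *Part 1.* Extend $g$ by zero to $(-\infty,0]$. It is regularly varying at $0$ with index $\alpha-1$, so $\bar g(e):=\int_0^eg\sim eg(e)/\alpha$. We claim that for $0<s<1$,

$$\int D_s\bigl(g(y),g(y-e)\bigr)\,dy\sim\bar g(e)\,\phi_\alpha(s),\qquad e\downarrow0. \tag{15}$$

Fix $M>2$. On $y\le Me$, substitute $y=ez$. By Potter's bounds and dominated convergence, this part of the integral, divided by $\bar g(e)$, tends to $\int_{-M}^0D_s(\lambda_0,\lambda_{-1})\,dx$. By (10) and the Cauchy–Schwarz inequality, the remaining part is at most

$$\frac{e^2}4\int_{(M-1)e}^\infty\frac{g'(y)^2}{g(y)}\,dy .$$

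On $(0,1]$ the integrand is $O(g(y)/y^2)$, and $\alpha<2$. By Karamata's theorem, the upper limit of this bound divided by $\bar g(e)$ is $O(M^{\alpha-2})$. Letting $M\to\infty$ and using Lemma 8 proves (15).

Fix $0<c<\kappa(\gamma)$ and put $e_j:=c\,d_{n_j}$. Let $p$ and $q$ be the joint densities of $n_j$ observations from $F_0(\cdot-e_j)$ and from $F_0$. Since $n_j\bar g(e_j)\sim c^\alpha\log j$, relation (15) gives

$$\Lambda_j(s):=-\log\int p^sq^{1-s}\sim c^\alpha\phi_\alpha(s)\log j,\qquad0<s<1 .$$

For $n_{j-1}$ observations the Hellinger affinity is $\exp\{-\Lambda_j(1/2)/j\}\to1$. This yields the first condition in (14).

For the second, let $Q_s$ be the law with density $e^{\Lambda_j(s)}p^sq^{1-s}$, and let $L:=\log(p/q)$. For small $|t|$ we have $E_{Q_s}e^{tL}=\exp\{\Lambda_j(s)-\Lambda_j(s+t)\}$. Markov's inequality then shows that $L/\log j\to-c^\alpha\phi_\alpha'(s)$ in $Q_s$-probability. Therefore

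$$\int\min(p,q)=e^{-\Lambda_j(s)}E_{Q_s}\min\bigl(e^{(1-s)L},e^{-sL}\bigr)\ge j^{-c^\alpha\Phi(s)-o(1)},$$

where

$$\Phi(s):=\phi_\alpha(s)+\max\{(1-s)\phi_\alpha'(s),\,-s\phi_\alpha'(s)\}.$$

Let $s$ tend to a maximizer $s^*$ of $\phi_\alpha$. Either $\phi_\alpha'(s^*)=0$, or $s^*=1$ and $\phi_\alpha'(1)\ge0$. In both cases $\Phi(s)\to\max\phi_\alpha=\kappa(\gamma)^{-\alpha}$. So $c^\alpha\Phi(s)<1$ for some $s\in(0,1)$, and (14) holds.

Apply Lemma 12 to the translates of $F_0$, with Lebesgue measure, $\tau_j\theta=\theta+e_j$, and any bounded interval $\Omega_0$. Then let $c\uparrow\kappa(\gamma)$ along a sequence. For an equivariant estimator, the law of the error sequence does not depend on $\theta$.

*Part 2.* Put $\varepsilon_j:=\sup_{i\ge j}\delta_{n_i}^{1/2}$, which decreases to zero. Take $j_0$ so that the intervals $(2t_j,4t_j]$, $j\ge j_0$, are disjoint. For a binary sequence $\omega=(\omega_j)_{j\ge j_0}$, let $P_\omega$ have tail quantile function

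$$U_\omega(t):=\int_1^tx^{-\beta-1}\Bigl(1+\sum_j\omega_j\varepsilon_jI_{\{2t_j<x\le4t_j\}}\Bigr)dx .$$

Then $d(t)\sim t^{-\beta}/\beta$, so each $P_\omega$ belongs to $\mathcal F_\gamma$.

Let $\pi$ be the fair coin-tossing measure, and let $\tau_j$ flip the $j$th digit. This moves the endpoint by $e_j=\varepsilon_jt_j^{-\beta}(2^{-\beta}-4^{-\beta})/\beta$ and leaves $U_\omega$ unchanged on $[1,2t_j]$. Hence

$$\|P_\omega^n\wedge P_{\tau_j\omega}^n\|\ge\bigl(1-1/(2t_j)\bigr)^n.$$

The right side tends to $1$ for $n=n_{j-1}$ and equals $j^{-1/2+o(1)}$ for $n=n_j$. By Lemma 12, $\limsup|T_{n_j}-x^F|/e_j\ge1/2$ a.s., for almost every $\omega$. Finally, $e_j/(\delta_{n_j}d_{n_j})\to\infty$. ∎

**Proof of Theorem 4.** Both parts modify the tail successively beyond the reach of the current sample. This is a familiar device in impossibility proofs (cf. Cover, 1973; Dembo and Peres, 1994).

For a piecewise continuous function $\chi\ge0$ on $[1,\infty)$, put

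$$a_\chi(t):=\exp\Bigl(-\int_1^t\chi(x)\frac{dx}x\Bigr),\qquad U_\chi(t):=\int_1^ta_\chi(x)\frac{dx}x,$$

and let $P_\chi$ be the corresponding law of the observations. If $\chi(t)\to\beta\ge0$, then (1) holds with $\gamma=-\beta$. If two such functions agree on $[1,t]$, the laws of the first $n$ observations differ by at most $n/t$ in total variation.

*Part 1.* Start with $\chi_1(t):=2/(1+\log t)$. Suppose $\chi_i$ has been obtained by replacing $\chi_1$ by zero on finitely many bounded intervals. It defines a member of $\mathcal F_0$, with endpoint $\theta_i$, say. By consistency, choose a sample size $m_i\ge i$ such that, under $P_{\chi_i}$,

$$P_{\chi_i}(T_{m_i}>\theta_i+4^{-i})\le2^{-i},\qquad d_{m_i}\le4^{-i}.$$

Take $s\ge2^im_i$ beyond all earlier modifications. Obtain $\chi_{i+1}$ by setting $\chi_i$ to zero on $(s,s']$. As $s'$ runs from $s$ to $\infty$, the endpoint increases continuously from $\theta_i$ to $\infty$. Choose $s'$ so that $\theta_{i+1}=\theta_i+2^{-i}$.

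The limit $\chi$ tends to zero at infinity, and by monotone convergence its endpoint is $x^F=\theta_i+2^{1-i}$. So it defines a d.f. $F\in\mathcal F_0$. Under $F$ we have $d_{m_i}\le2^{1-i}+4^{-i}$ and $P(T_{m_i}>\theta_i+4^{-i})\le2^{1-i}$. Hence a.s., for large $i$,

$$\frac{T_{m_i}-x^F}{d_{m_i}}\le-\frac{2^{1-i}-4^{-i}}{2^{1-i}+4^{-i}}\longrightarrow-1 .$$

*Part 2.* Put $\beta_i:=-\gamma_i$. We may assume $\beta_1\le1/9$. Let $\chi$ be eventually equal to one of these values, $\beta$, and put $\rho:=\sqrt\beta$. Let $\chi^{(j)}$ equal $\chi$ on $[1,t_j]$ and $\rho$ afterwards. Define

$$E_j:=\{T_{n_j}<U_\chi(t_j)+(1-c)\,a_\chi(t_j)/\beta\}.$$

We claim that

$$\liminf_{j\to\infty}P_{\chi^{(j)}}(E_j)=0. \tag{16}$$

Suppose instead that these probabilities exceed some $\eta>0$ for all large $j$. Under $P_\chi$, for large $j$, we have $d_{n_j}=a_\chi(t_j)/\beta$ and $E_j=\{T_{n_j}<x^F-c\,d_{n_j}\}$. By hypothesis, a.s. only finitely many $E_j$ occur. Choose $N$ so that $A_j:=\bigcap_{N\le l<j}E_l^c$ has $P_\chi(A_j)\ge1-\eta/4$ for all $j$. The event $A_j$ depends on the first $n_{j-1}$ observations, and $n_{j-1}/t_j\to0$. Hence $P_{\chi^{(j)}}(A_j\cap E_j)\ge\eta/2$ for large $j$.

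The two laws of a single observation agree below $U_\chi(t_j)$. The excess over that level, divided by $a_\chi(t_j)$, has density $f_\beta(x):=(1-\beta x)_+^{1/\beta-1}$ under $P_\chi$, and density $f_\rho$ under $P_{\chi^{(j)}}$. On $(0,1/\rho)$ we have $f_\beta(x)\ge(1-\beta x)^{1/\beta}\ge(1-\rho x)^{1/\rho}$. Therefore

$$\int\frac{f_\rho^2}{f_\beta}\le\int_0^{1/\rho}(1-\rho x)^{1/\rho-2}\,dx=\frac1{1-\rho}\le\frac32 .$$

The likelihood ratio of $n_j$ observations thus has second moment at most $(1+1/(2t_j))^{n_j}\le j$ under $P_\chi$, for large $j$. By the Cauchy–Schwarz inequality, $P_\chi(A_j\cap E_j)\ge\eta^2/(4j)$. The events $A_j\cap E_j$, $j\ge N$, are disjoint, so this is impossible. This proves (16).

Now start with $\chi_1\equiv\beta_1$ and $s_1:=1$. Suppose $\chi_i=\beta_i$ on $(s_i,\infty)$, and let $\theta_i$ be its endpoint. By (16) applied to $\chi_i$, choose $j=j_i$ with $t_j>s_i$ and $P_{\chi_i^{(j)}}(E_j)\le2^{-i}$. Write $u_i:=U_{\chi_i}(t_j)$ and $a_i:=a_{\chi_i}(t_j)$.

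Let $\chi_{i+1}$ equal $\chi_i^{(j)}$ on $[1,s_{i+1}]$ and $\beta_{i+1}$ afterwards. Here $s_{i+1}\ge2^in_j$ is taken so large that $a_{\chi_{i+1}}(s_{i+1})/\beta_{i+1}\le a_i/\sqrt{\beta_i}$. Then

$$\theta_{i+1}\le u_i+2a_i/\sqrt{\beta_i}\le u_i+a_i/\beta_i=\theta_i .$$

The limit $\chi$ tends to zero at infinity and has endpoint at most $\inf_i\theta_i$. So it defines a d.f. $F\in\mathcal F_0$. Under $F$, at $n=n_{j_i}$, we have $d_n\le2a_i/\sqrt{\beta_i}$, and the event chosen at stage $i$ has probability at most $2^{1-i}$. Hence a.s., for large $i$,

$$\frac{T_n-x^F}{d_n}=\frac{T_n-u_i}{d_n}-1\ge\frac{1-c}{2\sqrt{\beta_i}}-1\longrightarrow\infty .\qquad∎$$
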